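# Limits of Fourier mode recovery for random rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagabathula and Shah estimate the most popular ranking of $n$ candidates by maximizing the first order Fourier approximation of the distribution, which amounts to a maximum weight matching. They prove that this is correct when one ranking holds a majority. We determine how far the guarantee extends in their random model, where $K$ uniformly random rankings receive independent uniform weights and $K$ is at most polynomial in $n$. For weights uniform on $[0,1]$ and $K\sim\theta\log n$, the matching is correct with limiting probability $e^{-\gamma\theta}/\Gamma(1+\theta)$, where $\gamma$ is Euler's constant. It places almost all candidates correctly if $K\ll\sqrt n$, and almost none if $K\gg\sqrt n$. For the approximation of any fixed order $m\ge2$, the threshold for exact recovery jumps to $n^{2m/3}$, again with an explicit limit law. No deterministic reweighting of the Fourier components improves that law.

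## 1 Introduction

We consider the problem of finding the mode of a distribution on permutations from its low order marginals. A standard approach keeps the Fourier coefficients that the marginals determine and sets the others to zero [3, 4]. We call a maximizer of the resulting function a *Fourier mode*. Jagabathula and Shah [1, Theorem 2] showed that the first order Fourier mode is the true mode if the latter has probability above $1/2$. This hypothesis fails in the random model of the same paper, where the mode has probability of order $1/K$.

**A motivating example.** Suppose that $32\%$ of voters rank four candidates as $ABCD$, and that $17\%$ choose each of $BCDA$, $DABC$, $BDAC$ and $CADB$. The most frequent candidates in the four positions are $B,A,D,C$, each with $34\%$. The first order Fourier mode is therefore $BADC$, a ranking that nobody holds. It is assembled from positions at which two less popular rankings coincide.

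One might expect this effect to be negligible for random rankings, since two of them coincide in only one position on average. We show that it is the effect that limits the method. The true mode outscores all other rankings *in the support* as long as $K\ll n^{2/3}$. However, one coincidence can be completed to a better matching by a short chain of positions borrowed from the runners-up, and this becomes possible when $K$ is of order $\log n$. At orders $m\ge2$ we prove that such composite rankings do not affect the threshold, which is $n^{2m/3}$.

**Organization.** Section 2 gives the model and its relation to earlier work. Section 3 states the results, and Sections 4–6 prove them.

## 2 Background and preliminaries

**Setup.** We use the random model of [1], with the interval of weights scaled to end at $1$. Fix $\ell\in(0,1]$. Let $w_1>\dots>w_K$ be the ordered values of $K$ independent uniform variables on $[1-\ell,1]$. Independently, let $\sigma_1,\dots,\sigma_K$ be independent uniform elements of $S_n$. The distribution $f$ gives $\sigma_k$ mass proportional to $w_k$.

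Throughout, $2\le K\le n^{O(1)}$, logarithms are natural, and *w.h.p.* means with probability tending to $1$ as $n\to\infty$. The $\sigma_k$ are distinct w.h.p., and then $\sigma_1$ is the mode.

Let $\mu=1-\ell+\ell^2/3$ be the second moment of the weight distribution, and put $\delta_k=w_1-w_k$. We use two standard facts about order statistics. First, $\delta_k/\ell$ has the Beta$(k-1,K-k+2)$ law. Second, if $K\to\infty$ and $R$ is fixed, then $w_R\to1$ in probability and
$$
(K\delta_2/\ell,\dots,K\delta_R/\ell)\Rightarrow(T_1,\dots,T_{R-1}),\tag{1}
$$
where $T_1<T_2<\cdots$ are the points of a Poisson process of rate $1$ on $(0,\infty)$.

**Problem statement.** We ask for the probability that the Fourier mode of a given order equals $\sigma_1$. At first order we also ask how many candidates it places correctly.

### 2.1 Relation to the Fourier transform

For a partition $\lambda$ of $n$, let $\chi_\lambda$ be the corresponding irreducible character and $d_\lambda$ its degree. Fix $m\ge1$. The joint laws of the positions of $m$ candidates are equivalent to the Fourier coefficients with $\lambda_1\ge n-m$ [5]. Truncating the inversion formula gives
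$$
\tilde f_m(\tau)=\frac1{n!}\sum_{\lambda_1\ge n-m}d_\lambda\sum_\sigma f(\sigma)\chi_\lambda(\tau^{-1}\sigma).
$$
Let $\tau_m$ be a maximizer of $\tilde f_m$. Our results hold however ties are broken. By [1, Proposition 1], $\tau_1$ maximizes $\sum_iW_{i\tau(i)}$, where
$$
W_{ij}=\sum_k w_k\mathbf 1\{\sigma_k(i)=j\}.
$$

More generally, let $\Lambda=\{\lambda:n-m\le\lambda_1<n\}$. A *filter* of order $m$ is a function $h=\sum_{\lambda\in\Lambda}c_\lambda\chi_\lambda$ with deterministic real coefficients, normalized so that $\sum c_\lambda^2=1$. The coefficients may depend on $n$, $K$ and $\ell$. The associated score is
$$
S_h(\tau)=\sum_k w_k\,h(\tau^{-1}\sigma_k).
$$
By Schur's lemma, up to scaling and additive constants, these scores describe all nonconstant linear reconstructions from the marginals that commute with renaming candidates and positions.

The truncation $\tilde f_m$ corresponds to the filter $H$ with $c_\lambda=d_\lambda/\sqrt V$, where $V=\sum_{\lambda\in\Lambda}d_\lambda^2$. For a fixed partition $\nu$ of $j$, the hook length formula gives $d_{(n-j,\nu)}\sim\binom nj d_\nu$. Together with Cauchy–Schwarz, this yields
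$$
h(\mathrm{id})\le H(\mathrm{id})=\sqrt V\sim n^m/\sqrt{m!}.\tag{2}
$$

Let $X_i(\pi)$ count the $i$-cycles of $\pi$. For $n\ge2j$, the character $\chi_{(n-j,\nu)}$ is a polynomial in $X_1,\dots,X_j$ that does not depend on $n$. It has degree at most $j$ when $X_i$ is assigned degree $i$ (see [6]). Every filter is therefore a polynomial in $X_1,\dots,X_m$ of degree at most $m$ with bounded coefficients. Evaluating at the identity and using (2), we get
$$
H=a_nX_1^m+(\text{terms of ordinary degree at most }m-1),\qquad a_n\to1/\sqrt{m!}.\tag{3}
$$

### 2.2 Relation to sparse recovery and planted matching

The majority theorem of [1] is the only published guarantee we know of for the Fourier mode of a sparse distribution. Later work [2, 7] concerns recovery of all of $f$. In particular, [2] recovers a random $f$ from first order marginals when $K\le(1-\varepsilon)n\log n$, by testing exact subset-sum identities. Our lower bounds concern Fourier modes and do not apply to such algorithms.

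The closest probabilistic results are on planted matchings, by Moharrami, Moore and Xu [8] and by Ding, Wu, Xu and Yang [9]. Their models have independent edge weights. Here all $n^2$ weights are built from $K$ shared numbers, so their theorems do not apply. The fluctuations of these shared numbers produce our limit law.

We borrow several ideas. The reduction to alternating cycles is used in [8, 9]. Joining two growing trees is standard in first-passage percolation [10]. Frieze and Sorkin [11] use expansion to control the dual variables of a random assignment problem. The signal-to-noise comparison in Section 6 resembles that for higher order associative memories [12].

We also need the generalized Dickman variable $D_\theta=\sum_{j\ge1}e^{-T_j/\theta}$. It has a density, which on $(0,1]$ equals $e^{-\gamma\theta}x^{\theta-1}/\Gamma(\theta)$ (see [13, Section 1]). Thus
$$
F(\theta):=\Pr[D_\theta<1]=\frac{e^{-\gamma\theta}}{\Gamma(1+\theta)}.
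$$
Set $F(0)=1$ and $F(\infty)=0$.

## 3 Main results

All statements refer to the random model of Section 2.

**Exact recovery at first order.**

**Theorem 1.** *If $K/(\ell\log n)\to\theta\in[0,\infty]$, then $\Pr[\tau_1=\sigma_1]\to F(\theta)$.*

For $\ell=1$, the limit is about $0.56$ when $K\sim\log n$ and about $0.16$ when $K\sim2\log n$. The mode has mass of order $1/K$. In this model, the majority requirement can therefore be lowered to any mass much larger than $1/\log n$, and no further.

**Approximate recovery at first order.**

**Theorem 2.** *The fraction of candidates on which $\tau_1$ and $\sigma_1$ agree converges in probability (a) to $1$ if $K/\sqrt n\to0$, and (b) to $0$ if $K/\sqrt n\to\infty$.*

**Higher orders.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$
\kappa_n=\frac{\sqrt{m!\,\mu}\;K^{3/2}}{\ell\,n^m},\qquad
\Psi(\kappa)=\int_{-\infty}^{\infty}\varphi(z)\,e^{-\kappa[\varphi(z)-z(1-\Phi(z))]}\,dz .
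$$
The function $\Psi$ decreases from $\Psi(0)=1$ to $\Psi(\infty)=0$.

**Theorem 3.** *Fix $m\ge2$. If $\kappa_n\to\kappa\in[0,\infty]$, then $\Pr[\tau_m=\sigma_1]\to\Psi(\kappa)$.*

**Theorem 4.** *Under the hypotheses of Theorem 3, every sequence of filters $h$ of order $m$ satisfies*
$$
\limsup_{n\to\infty}\Pr[\sigma_1\text{ maximizes }S_h]\le\Psi(\kappa).
$$

Plain truncation is thus asymptotically optimal among filters, even inside the critical window. Finally, the behavior in the motivating example is typical over a wide range of $K$.

**Corollary 1.** *If $K/\log n\to\infty$ and $K=o(n^{2/3})$, then $f(\tau_1)=0$ w.h.p.*

## 4 Theorem 1: Proof

In this section and the next we rename positions so that $\sigma_1=\mathrm{id}$. An *arc* is a pair $(i,j)$ with $i\ne j$. It carries the label $k$ if $\sigma_k(i)=j$, and it is *double* if it carries two labels. The *gain* of a directed cycle is the sum of $W_{ij}-W_{ii}$ over its arcs.

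The weight of a permutation minus that of the identity is the total gain of its nontrivial cycles. So the identity is the unique maximizer if all gains are negative, and it is not a maximizer if some gain is positive.

**Lemma 1.** *Condition on the weights. If $s>0$ and $\rho(s):=\sum_{k\ge2}n^{-s\delta_k}<1$, then the probability that some cycle has nonnegative gain is at most*
$$
\frac{K^3}{n}+\frac{K^4\,n^{s-1}}{1-\rho(s)}.
$$

*Proof.* The probability that some arc carries three labels is at most $K^3/n$. Suppose that none does.

Give each arc the value $W_{ij}-w_1$. An unlabelled arc has value $-w_1$. An arc with the single label $k$ has value $-\delta_k<0$. A double arc has value less than $w_1\le1$. Since $W_{ii}\ge w_1$, a cycle of nonnegative gain has nonnegative total value, and so contains a double arc.

Cut such a cycle just before each double arc. Some piece has nonnegative value. That piece consists of a double arc followed by singly labelled arcs, whose labels form a possibly empty word $k_1\cdots k_p$ with
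$$
\delta_{k_1}+\dots+\delta_{k_p}\le1.\tag{4}
$$
If the piece is not the whole cycle, append the next double arc. The result is a labelled path or cycle on some number $v$ of vertices. It imposes at least $v+1$ constraints of the form $\sigma_k(i)=j$, of which $e_k\le v$ involve the label $k$.

Write $(n)_v$ for the falling factorial. There are at most $(n)_v$ placements of the vertices. Each satisfies the constraints with probability
$$
\prod_k\frac1{(n)_{e_k}}\le\frac1{n\,(n)_v}.
$$
To see the inequality, discard constraints until exactly $v+1$ remain. At least two labels still occur. Now use $(n)_a(n)_b\ge(n)_{a+b}$ and, for $a,b\ge1$, $(n)_a(n)_b\ge n\,(n)_{a+b-1}$.

Each labelled pattern therefore occurs with probability at most $1/n$. Each word gives at most $\binom K2+2\binom K2^2\le K^4$ patterns. The number of words satisfying (4) is at most $n^s\sum_{p\ge0}\rho(s)^p$. A union bound completes the proof. $\square$

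For the converse, we close a double arc with a cheap path.

**Lemma 2.** *Fix $t_1,\dots,t_r>0$ with $\sum_ae^{-t_a}\ge1$. Let $\pi_1,\dots,\pi_r$ be independent uniform permutations, and let a step from $x$ to $\pi_a(x)$ cost $t_a$. For given $u\ne v$, w.h.p. there is a directed path from $u$ to $v$ of cost at most $\log n+3\log\log n$ that contains no fixed point of any $\pi_a$.*

*Proof.* Necessarily $r\ge2$. By increasing the costs, we may assume that $\sum_ae^{-t_a}=1$.

Put $L=\frac12\log n+\log\log n$. Call a word in $1,\dots,r$ *inner* if its cost is less than $L$. A *leaf* is a one-letter extension of an inner word that is not itself inner. A random sequence with letter probabilities $e^{-t_a}$ begins with exactly one leaf, so the sum of $e^{-\text{cost}}$ over the leaves is $1$. The number of leaves is therefore $M=\Theta(e^L)=\Theta(\sqrt n\log n)$. There are fewer than $M$ inner words, and all these words have length $O(\log n)$.

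Mark $u$ and $v$ as seen, and place the empty word at $u$. Process inner words in order of length. For an inner word placed at $x$ and each letter $a$, reveal $\pi_a(x)$. If this vertex is unseen, mark it and place the extended word there. Otherwise discard the extended word and its descendants. Then repeat the procedure from $v$ with the inverse permutations, keeping all marks.

The first phase returns $v$ with probability $O(M/n)$, in which case we give up. Otherwise every query concerns a value not yet revealed, and its answer is uniform on at least $n-4M$ vertices. The answer is thus already seen with conditional probability $O(M/n)$, so a given leaf is discarded with probability $o(1)$. By Markov's inequality, w.h.p. the sets $A$ and $B$ occupied by the leaves of the two phases each have size at least $M/2$.

The expected number of answers in the second phase that lie in $A$ is $O(M^2/n)=o(M)$. So w.h.p. $\pi_1(x)$ is still unrevealed for at least $M/4$ vertices $x\in A$. Also, $\pi_1^{-1}(y)$ is unrevealed for every $y\in B$. The conditional probability that $\pi_1(A)\cap B=\emptyset$ is then at most $(1-M/2n)^{M/4}=o(1)$. An arc from $A$ to $B$ completes a path of cost $2L+O(1)$.

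It remains to exclude fixed points. Fix a word and a letter $a$, and consider the event that the word sends $u$ to a fixed point of $\pi_a$. By symmetry its probability does not depend on $u$, and averaging over $u$ shows that it is $1/n$. The same holds for $v$ and the inverses. A union bound over the $O(M)$ inner words and leaves finishes the proof. $\square$

**Lemma 3.** *Let $K\to\infty$ with $K\le n^{2/3}$. Fix $\varepsilon\in(0,1)$ and $t_1,\dots,t_r$ as in Lemma 2. The probability that*
$$
\delta_{a+1}\log n<(1-\varepsilon)t_a\quad\text{for }1\le a\le r,\tag{5}
$$
*while no cycle has positive gain, tends to $0$.*

*Proof.* Fix $q$, and split the labels $r+2,\dots,r+1+2q$ into $q$ pairs. Each pair shares an arc with probability $1-e^{-1}+o(1)$, independently of the others. With probability $1-e^{-q}-o(1)$ we may therefore choose an arc $(v,u)$ shared by one of the pairs, say $k,k'$.

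Let $Z$ be the set of points fixed by some $\sigma_j$ with $j>r+1$. Then $\mathbb E|Z|\le K$. The expected number of arcs that are shared by one of our pairs and have an endpoint in $Z$ is $O(qK/n)$. So we may assume that $u,v\notin Z$.

Condition on the $\sigma_j$ with $j>r+1$, and apply Lemma 2 with $\pi_a=\sigma_{a+1}$. Choose uniformly among the paths with the stated properties. The chosen path has $O(\log n)$ vertices, and its law is invariant under renaming the vertices other than $u,v$. It therefore meets $Z$ with probability $O(K\log n/n)=o(1)$.

Close the path with the arc $(v,u)$. Every vertex $i$ of the resulting cycle has $W_{ii}=w_1$. Under (5), its gain is at least
$$
w_k+w_{k'}-w_1-(1-\varepsilon)(1+o(1)),
$$
which tends to $\varepsilon$ in probability. Now let $q\to\infty$. $\square$

*Proof of Theorem 1.* Given $w_1$, the unordered gaps $\delta_k$, $k\ge 2$, are independent and uniform on $[0,\ell']$, where $\ell'=w_1-1+\ell$. The variable $1/\ell'$ is bounded in probability, and for $x\ge0$,
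$$
\mathbb E\Big[\sum_{k\ge2}n^{-s\delta_k}\mathbf 1\{\delta_k\log n\ge x\}\,\Big|\,w_1\Big]\le\frac{Ke^{-sx}}{s\,\ell'\log n}.\tag{6}
$$

Suppose first that $\theta=0$. Then (6) with $x=0$ gives $\rho(1/2)\to0$ in probability, and Lemma 1 applies.

Suppose next that $0<\theta<\infty$. By (1) and (6), $\rho(s)\Rightarrow D_{\theta/s}$. For each $s<1$, Lemma 1 shows that $\sigma_1$ is the unique maximizer with probability at least $F(\theta/s)-o(1)$. Letting $s\uparrow1$ gives the lower bound $F(\theta)$.

For the upper bound, the event $\{D_\theta>1\}$ is the countable union of the events
$$
\{T_a/\theta<(1-\varepsilon)t_a\text{ for }1\le a\le r\},
$$
over $r$ and rational $\varepsilon,t_1,\dots,t_r$ as in Lemma 3. Approximate it by a finite union, and apply (1) and Lemma 3. This shows that a cycle of positive gain exists with probability at least $1-F(\theta)-o(1)$.

Finally, let $\theta=\infty$. Along indices with $K\le n^{2/3}$, we have $\delta_3\log n\to0$ in probability, and Lemma 3 applies with $t_1=t_2=\log2$. Along indices with $K>n^{2/3}$ we use Theorem 2(b), whose proof does not rely on Theorem 1. $\square$

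## 5 Theorem 2: Proof

**Part (a).** Bounded $K$ is covered by the case $\theta=0$ above. Passing to subsequences, we may assume that $K\to\infty$.

Fix $\eta\in(0,1/4)$ and put $R=1+\lceil2/\eta^2\rceil$. With probability at least $1-4^ne^{-(R-1)\eta^2n}=1-o(1)$,
$$
\text{for all }A,B\text{ of size at least }\eta n,\text{ some }k\in\{2,\dots,R\}\text{ has }\sigma_k(A)\cap B\neq\emptyset.\tag{7}
$$
Let $X$ count the cells $(i,j)$ used by at least two of the $K$ rankings. Since $\mathbb EX\le K^2/2=o(n)$, we may assume that $X\le\eta n$.

Let $\tau$ be any maximizer. Linear programming duality gives numbers $\alpha_i,\beta_j$ with $\alpha_i+\beta_j\ge W_{ij}$ for all $i,j$, and with equality when $j=\tau(i)$. Call $i$ *ordinary* if the cell $(i,\tau(i))$ is used by at most one ranking. At most $X$ indices are not ordinary.

For ordinary $i$ we have $W_{i\tau(i)}\le w_1$, and $W_{i\tau(i)}\le w_2$ if $\tau(i)\ne i$. Comparing dual constraints in row $i$ gives
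$$
\beta_{\sigma_k(i)}\ge\beta_{\tau(i)}-\delta_R\quad\text{for }k\le R,\tag{8}
$$
$$
\beta_{\tau(i)}\le\beta_i-\delta_2\quad\text{if }\tau(i)\ne i.\tag{9}
$$

Sort the indices by $\beta$. Let $B$ consist of the lowest $\lceil\eta n\rceil$ and $B'$ of the highest $\lceil2\eta n\rceil$, and call the others *central*. Apply (7) to $B$ and the set $A$ of ordinary $i$ with $\tau(i)\in B'$. By (8), $\max_B\beta\ge\min_{B'}\beta-\delta_R$. The central values of $\beta$ thus lie in an interval of length $\delta_R$.

By (9), every nontrivial cycle of $\tau$ contains an index that is not ordinary. Cutting after each such index leaves at most $X$ paths. Along each path, $\beta$ falls by at least $\delta_2$ per step, so the path contains at most $1+\delta_R/\delta_2$ central indices. Hence $\tau$ moves at most
$$
3\eta n+2+X(1+\delta_R/\delta_2)
$$
indices. By (1), $\delta_R/\delta_2$ is bounded in probability, so the last term is $o(n)$ in probability. Since $\eta$ is arbitrary, (a) follows.

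**Part (b).** The fixed points of a maximizer cannot contain a cycle of positive gain. It suffices to show that, for each fixed $\varepsilon>0$, w.h.p. every set of at least $\varepsilon n$ vertices contains such a cycle. Passing to subsequences leaves two cases.

*Case 1: $K=o(n)$.* We first note that a uniform permutation avoids a given set $E$ of cells with probability at most $2^{-|E|/n}$. Indeed, put $b(r)=(r!)^{1/r}$ and $b(0)=0$. If $E$ has $e_i$ cells in row $i$, Brègman's theorem [14] bounds the number of avoiding permutations by $\prod_ib(n-e_i)$. The AM–GM inequality gives $b(r)\le(r+1)/2$, so $b(r+1)^{r+1}\ge2b(r)^{r+1}$. Hence $b(n-e_i)\le2^{-e_i/n}b(n)$, which proves the claim.

Let $q=\lfloor K/5\rfloor$ and $\eta=\varepsilon/3$. Color $\sigma_2,\dots,\sigma_{q+1}$ red and the next $q$ rankings blue. W.h.p. all their weights exceed $1/2$.

Take sets $A,B$ of size at least $\eta n$. Counted with multiplicity, the number of red cells in $A\times B$ is a sum of independent hypergeometric variables, with mean at least $\eta^2qn$. Chernoff's bound applies to such sums [15]. The count is thus less than $\eta^2qn/2$ with probability at most $e^{-\eta^2qn/8}=o(4^{-n})$. The total number of coincidences between red rankings has mean $\binom q2=o(qn)$. So w.h.p. every such $A\times B$ contains at least $\eta^2qn/4$ distinct red cells.

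The blue rankings all avoid these cells with probability at most $2^{-\eta^2q^2/4}$. This is $o(4^{-n})$ because $q^2/n\to\infty$. Thus w.h.p. every such $A\times B$ contains a cell of both colors.

Now take any set of at least $\varepsilon n$ vertices, and remove the fixed points of $\sigma_2,\dots,\sigma_K$, of which there are $o(n)$ w.h.p. The arcs of both colors contain a directed cycle on the remaining vertices. Otherwise, the two halves of a topological order would contradict the previous paragraph. Each arc of this cycle has $W_{ij}>1\ge w_1=W_{ii}$, so its gain is positive.

*Case 2: $K/n\to c\in(0,\infty]$.* Join $i$ and $j$ in a graph $G$ if their 2-cycle has positive gain. We show that w.h.p. $G$ has no independent set of size $\varepsilon n$.

Fix $p$ and consider the top left $p\times p$ block of $W-w_1I$. A random ranking uses a given cell with probability $1/n$, and two given cells with probability $O(n^{-2})$. If $c<\infty$, the entries of the block therefore converge jointly to independent compound Poisson variables. If $c=\infty$, subtract their common mean given the weights and divide by $\sqrt{K/n}$. They then converge to independent Gaussians by Lindeberg's theorem. In both cases the limits $Z_{ij}$ are identically distributed and unbounded above.

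Define a graph $G_p$ on $\{1,\dots,p\}$ by the condition
$$
Z_{ij}+Z_{ji}>Z_{ii}+Z_{jj}+2.
$$
This condition is open. For large $n$, the same condition on the entries before the limit implies adjacency in $G$.

Choose $z$ with $\Pr[Z_{11}>z]<\varepsilon/8$. On the vertices with $Z_{ii}\le z$, the graph $G_p$ contains an Erdős–Rényi graph with a fixed positive edge probability. So the probability $\epsilon_p$ that $G_p$ has an independent set of size at least $\varepsilon p/2$ tends to $0$ as $p\to\infty$.

If $G$ has an independent set of size at least $\varepsilon n$, then for large $p$ a random $p$-set contains at least $\varepsilon p/2$ of its vertices with probability at least $1/2$. By exchangeability and the portmanteau theorem, $G$ has such a set with probability at most $2\epsilon_p+o(1)$. Let $p\to\infty$. $\square$

## 6 Theorems 3 and 4: Proof

We first compare the rankings in the support, and then exclude all other rankings. Constants may depend on $m$ and $\ell$. For $U\subseteq\{1,\dots,n\}$, let $Y_U(\pi)$ count the cycles of $\pi$ of length at most $m$ that meet $U$. Write $Y=X_1+\dots+X_m$.

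**Lemma 4.** *For uniform $\pi$ and $z\ge1$, we have $\mathbb E\,z^{Y_U(\pi)}\le\exp((z-1)m|U|/n)$.*

*Proof.* Specify an ordered list of $r$ such cycles by a point of $U$ on each, their lengths, and their remaining points. If the total length is $J$, there are $(n-r)_{J-r}$ choices for the remaining points. The cycles then occur with probability $1/(n)_J$. Hence
$$
\mathbb E(Y_U)_r\le m^r(|U|)_r/(n)_r\le(m|U|/n)^r.
$$
Now expand $z^{Y_U}=\sum_r\binom{Y_U}r(z-1)^r$. $\square$

**Lemma 5.** *Let $m\ge1$ and $\kappa_n\to\kappa\in[0,\infty]$. For every sequence of filters $h$,*
$$
\limsup\Pr[S_h(\sigma_1)\ge S_h(\sigma_k)\text{ for all }k]\le\Psi(\kappa).
$$
*Moreover, $\Pr[S_H(\sigma_1)>S_H(\sigma_k)\text{ for all }k\ge2]\to\Psi(\kappa)$.*

*Proof.* Write $S_h(\sigma_k)=w_kh(\mathrm{id})+\sqrt{K\mu}\,\xi_k$, where
$$
\xi_k=\frac1{\sqrt{K\mu}}\sum_{j\ne k}w_j\,h(\sigma_k^{-1}\sigma_j).
$$
By orthogonality of characters, $h$ has mean $0$ and variance $1$ on $S_n$. So $\mathbb E[\xi_k^2\mid w]\le1/\mu$. By (2), the inequality $S_h(\sigma_1)\ge S_h(\sigma_k)$ implies
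$$
\xi_k-\xi_1\le g_k:=\frac{\delta_k\sqrt V}{\sqrt{K\mu}}=(1+o(1))\frac{K\delta_k}{\ell\,\kappa_n}.\tag{10}
$$
For $h=H$ the two inequalities are equivalent, as are their strict versions.

For $k\ge4$, the Beta law gives $\mathbb E(K\delta_k/\ell)^{-2}\le1/((k-2)(k-3))$. By Chebyshev's inequality, for $R\ge3$,
$$
\Pr[\xi_k-\xi_1\ge g_k\text{ for some }k>R]=O(\kappa_n^2/R).\tag{11}
$$
If $\kappa=0$, then also $g_2\to\infty$ in probability. Since $g_k\ge g_2$, the lemma follows from (11) with $R=3$.

Now let $\kappa>0$, so that $K\to\infty$. Fix $R$, and condition on the weights and on $\sigma_1,\dots,\sigma_R$. The vectors $(h(\sigma_k^{-1}\sigma_j))_{k\le R}$, for $j>R$, are independent and centered. Their fourth moments are bounded by Lemma 4, since $|h|=O((1+Y)^m)$. By the convolution identity for characters, coordinates $k$ and $k'$ have covariance
$$
\sum_{\lambda\in\Lambda}c_\lambda^2\,\chi_\lambda(\sigma_k^{-1}\sigma_{k'})/d_\lambda.
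$$
This equals $1$ if $k=k'$. Otherwise its mean square is $\sum c_\lambda^4/d_\lambda^2\to0$.

We also have $\sum_jw_j^2/(K\mu)\to1$ in probability, and the terms with $j\le R$ contribute $o(1)$ to $\xi_k$ in $L^2$. Lyapunov's theorem now shows that $(\xi_1,\dots,\xi_R)$ converges to independent standard normal variables $G_0,\dots,G_{R-1}$. Because we conditioned on the weights, the convergence is joint with (1), and these variables are independent of the $T_j$.

The probability that (10) holds for $2\le k\le R$, strictly or not, therefore tends to
$$
\Pr[G_j\le G_0+T_j/\kappa\text{ for }1\le j<R].
$$
If $\kappa=\infty$, this is $1/R$. Otherwise, given $G_0=z$, the number of all $j\ge1$ that violate the inequality is Poisson with mean
$$
\int_0^\infty\big(1-\Phi(z+t/\kappa)\big)\,dt=\kappa\,[\varphi(z)-z(1-\Phi(z))].
$$
In both cases the limit decreases to $\Psi(\kappa)$ as $R\to\infty$. This proves the upper bound. For $h=H$ and finite $\kappa$, (11) supplies the matching lower bound. $\square$

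The next lemma is where $m\ge2$ is needed. Corollary 1 shows that it fails for $m=1$.

**Lemma 6.** *If $m\ge2$ and $K\le n^{m-1/2}$, then w.h.p. every maximizer of $S_H$ is one of $\sigma_1,\dots,\sigma_K$.*

*Proof.* Put $t=m\log n$, and let $\tilde O$ hide powers of $\log n$.

*Step 1: uniform estimates.* Consider at most $K$ independent nonnegative variables $Z_j$ with $\mathbb Ee^{2Z_j}\le C$. We have $\mathbb E\exp(Z_j\mathbf 1\{Z_j>t\})\le1+Ce^{-t}$ and $Ke^{-t}\le1$. Hence
$$
\Pr\Big[\sum_jZ_j\mathbf 1\{Z_j>t\}\ge x\Big]\le e^{C-x}.\tag{12}
$$
Lemma 4, (12) and union bounds show that w.h.p.
$$
Y(\sigma_k^{-1}\sigma_j)\le3t\quad\text{for all }j\ne k,\tag{13}
$$
$$
\sum_kY(\tau^{-1}\sigma_k)\,\mathbf 1\{Y(\tau^{-1}\sigma_k)>t\}\le2n\log n\quad\text{for all }\tau\in S_n.\tag{14}
$$

Next fix $k$ and a permutation $\zeta$ that moves exactly the points of a set $U$ of size $d\ge2$. For $j\ne k$ put
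$$
\Delta_j=Y_U(\sigma_k^{-1}\sigma_j)+Y_U(\zeta^{-1}\sigma_k^{-1}\sigma_j)\le2d.
$$
These variables are independent. Cauchy–Schwarz and Lemma 4 give $\mathbb Ee^{2\Delta_j}\le e^{Cd/n}$ for a constant $C$. By the exponential Markov inequality and (12),
$$
\sum_j\Delta_j\le CdK/n+2dt,\qquad\sum_j\Delta_j\mathbf 1\{\Delta_j>t\}\le2dt,\tag{15}
$$
except with probability $O(n^{-2md})$. For each $d$ there are at most $n^{m+d}$ pairs $(k,\zeta)$. So w.h.p. (15) holds for all $d$ and all such pairs.

Also, $w_1\ge1/\log n$ w.h.p. We assume all these events, and let $\tau$ be a maximizer.

*Step 2: $\tau$ is close to a heavy ranking.* Let $x_k=X_1(\tau^{-1}\sigma_k)$ be the number of points at which $\tau$ and $\sigma_k$ agree. By (3) and (14),
$$
S_H(\tau)=a_n\sum_kw_kx_k^m+\tilde O(K+n^{m-1}).
$$
By (14) again, the indices with $x_k\le n^{2/3}$ contribute
$$
\tilde O(K+n^{1+2(m-1)/3})=\tilde O(n^{m-1/3})
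$$
to the sum, and there are at most $2n^{1/3}\log n$ other indices. By (13), the agreement sets of two of these indices share at most $3t$ points. Their sizes therefore add up to at most $n+\tilde O(n^{2/3})$. Consequently,
$$
S_H(\tau)\le a_n\,n\max_kw_kx_k^{m-1}+\tilde O(n^{m-1/3}).
$$
On the other hand, (3) and (13) give $S_H(\sigma_1)\ge a_nw_1n^m-\tilde O(n^{m-1/2})$. So some $k$ satisfies
$$
w_k(x_k/n)^{m-1}\ge w_1\big(1-\tilde O(n^{-1/3})\big).
$$
For this $k$ we have $w_k\ge1/(2\log n)$ and $d:=n-x_k=\tilde O(n^{2/3})$.

*Step 3: $\tau$ equals that ranking.* Suppose that $d>0$. Then $d\ge2$ and $\tau=\sigma_k\zeta$, with $\zeta$ and $U$ as in Step 1. The permutation $\zeta^{-1}$ has $n-d$ fixed points and at most $d$ other cycles. By (3), passing from $\sigma_k$ to $\tau$ lowers the $k$th term of the score by
$$
w_k\big[a_n(n^m-(n-d)^m)+O(dn^{m-2})\big]=\Omega(dn^{m-1}/\log n).\tag{16}
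$$

For $j\ne k$, the permutations $\sigma_k^{-1}\sigma_j$ and $\zeta^{-1}\sigma_k^{-1}\sigma_j$ have the same cycles avoiding $U$. Their counts $X_1,\dots,X_m$ thus differ by at most $\Delta_j$ in total. By (13), the $j$th term of the score changes by $O(\Delta_j(t+\Delta_j)^{m-1})$. Split the sum according to whether $\Delta_j>t$, and use (15). The total change is at most
$$
\tilde O\big(d(1+K/n)+d^m\big)=d\cdot\tilde O\big(n^{m-3/2}+n^{2(m-1)/3}\big).
$$
Since $m\ge2$, this is of smaller order than (16). Hence $S_H(\tau)<S_H(\sigma_k)$, a contradiction. $\square$

*Proof of Theorems 3 and 4.* The first assertion of Lemma 5 gives Theorem 4, and also Theorem 3 when $\kappa=\infty$. If $\kappa<\infty$, then $K=O(n^{2m/3})$, and $2m/3<m-1/2$ for $m\ge2$. Lemma 6 confines the maximizers to the support, and Lemma 5 gives the limit. $\square$

*Proof of Corollary 1.* Apply Lemma 5 with $m=1$ and $\kappa=0$. It shows that w.h.p. none of $\sigma_2,\dots,\sigma_K$ is a maximizer. By Theorem 1, w.h.p. $\tau_1\ne\sigma_1$ as well. $\square$

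## 7 Conclusion

In the random model of [1], we found the limiting probability that the Fourier mode of each fixed order is the most popular ranking. At first order the threshold is $\log n$, and failure is caused by a coincidence between two rankings, closed by a short path. At order $m\ge2$ the threshold is $n^{2m/3}$, and failure is caused by Gaussian fluctuations that reorder the leading rankings. No filter of that order does better.

**Next steps.** We have not determined the limiting agreement between $\tau_1$ and $\sigma_1$ when $K\sim c\sqrt n$. Also, Theorem 3 concerns the exact maximizer, and for $m\ge2$ finding it is no longer a matching problem. We leave open whether a local search can find it in polynomial time for all $K=o(n^{2m/3})$.

## References

[1] S. Jagabathula and D. Shah. Inferring rankings under constrained sensing. *NIPS*, 2008.

[2] S. Jagabathula and D. Shah. Inferring rankings using constrained sensing. *IEEE Transactions on Information Theory*, 57, 2011. arXiv:0910.0895.

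[3] R. Kondor, A. Howard, and T. Jebara. Multi-object tracking with representations of the symmetric group. *AISTATS*, 2007.

[4] J. Huang, C. Guestrin, and L. Guibas. Efficient inference for distributions on permutations. *NIPS*, 2007.

[5] P. Diaconis. *Group Representations in Probability and Statistics*. IMS, 1988.

[6] A. M. Garsia and A. Goupil. Character polynomials, their $q$-analogs and the Kronecker product. *Electronic Journal of Combinatorics*, 16(2), 2009.

[7] V. F. Farias, S. Jagabathula, and D. Shah. Sparse choice models. arXiv:1011.4339.

[8] M. Moharrami, C. Moore, and J. Xu. The planted matching problem: phase transitions and exact results. arXiv:1912.08880.

[9] J. Ding, Y. Wu, J. Xu, and D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. arXiv:2103.09383.

[10] S. Bhamidi, R. van der Hofstad, and G. Hooghiemstra. Universality for first passage percolation on sparse random graphs. *Annals of Probability*, 45, 2017.

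[11] A. Frieze and G. B. Sorkin. The probabilistic relationship between the assignment and asymmetric traveling salesman problems. *SIAM Journal on Computing*, 36, 2007.

[12] C. M. Newman. Memory capacity in neural network models: rigorous lower bounds. *Neural Networks*, 1, 1988.

[13] R. G. Pinsky. On the strange domain of attraction to generalized Dickman distributions for sums of independent random variables. arXiv:1611.07207.

[14] L. M. Brègman. Some properties of nonnegative matrices and their permanents. *Soviet Mathematics Doklady*, 14, 1973.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
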